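\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bo}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\hT}{\widehat T}
\newcommand{\gap}{\Delta_{\rm pol}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{\bfseries Tight Convergence Rates for Synchronous RVI $Q$-Learning}
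\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the best last-iterate residual rate of synchronous relative value iteration (RVI) $Q$-learning on finite weakly communicating Markov decision processes (MDPs). Kar, Chandak, Singh and Bhatnagar bounded the mean-squared Bellman span residual by $\widetilde O(K^6(1+D)^2/n)$, where $K$ is a linear regularity constant and $D$ is a hitting-time parameter. We improve this to $\widetilde O(K^2(1+D)^2/n)$ and prove a matching lower bound for every deterministic stepsize sequence. Our estimate also covers higher moments. As a result, the greedy policy is exactly optimal with probability $1-\epsilon$ after $O(\log(1/\epsilon))$ iterations, where the earlier guarantee needed $O(1/\epsilon)$ iterations for expected suboptimality $\epsilon$. With stepsizes $(n+1)^{-1/2}$, the same estimate gives the gap-free rate $\widetilde O((1+D)n^{-1/4})$, with logarithmic dependence on the size of the MDP. This improves the known worst-case rate $\widetilde O(n^{-1/6})$, and the exponent $1/4$ is optimal for the root-mean-squared residual.
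\end{abstract}

\section{Introduction}

In average-reward reinforcement learning, a policy is judged by its reward per step over an unending horizon~\cite{puterman}. The Bellman operator for this criterion is non-expansive but need not contract, and in a weakly communicating MDP its solutions can differ by more than an additive constant. Errors made by a sampling-based algorithm may therefore persist for a long time. A finite-time analysis has to decide how much of this accumulated error reaches the output.

RVI $Q$-learning~\cite{abb} is the classical model-free algorithm for this setting. The Bellman span residual of its iterate bounds the suboptimality of the greedy policy. Kar, Chandak, Singh and Bhatnagar proved two rates for the synchronous algorithm on weakly communicating MDPs. The first~\cite[Theorem 1]{kar1} is instance-dependent: the mean-squared residual is $\widetilde O(K^6(1+D)^2/n)$, where $K$ is a linear regularity constant, $D$ is a hitting-time parameter, and $\widetilde O$ omits logarithmic factors. The second~\cite{kar2} is a worst-case residual rate of $\widetilde O(n^{-1/6})$. The first paper asks whether its parameter dependence can be sharpened. The second asks whether any stepsize schedule beats $n^{-1/6}$.

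Both analyses treat the noise as a general martingale difference sequence, and their error terms grow polynomially with the time needed to forget the initial point. In~\cite{kar1} this time, measured in accumulated stepsize, is of order $K^2$, and it multiplies the mean-squared noise term by $K^4$. We show that the multiplier is at most of order $\log^4(2K)$. The proof uses two further facts about the algorithm: the sampled operators are independent and identically distributed, and each has the following form of convexity.

\begin{definition}[Bellman-type map]\label{def:bellman}
A map $F:\bR^d\to\bR^d$ is of \emph{Bellman type} if for every $x$ there is a row-stochastic matrix $P$ such that, coordinatewise,
\[
Fy\ge Fx+P(y-x)\qquad\text{for all }y\in\bR^d .
\]
\end{definition}

\paragraph{Contributions.}
\begin{enumerate}[(i)]
\item For stochastic Krasnosel'ski\u{\i}--Mann (KM) iterations with i.i.d.\ Bellman-type maps, we prove that noise of size $\sigma$ contributes $O(\sigma\log^2(2\kappa)\sqrt{p\alpha_n})$ to the $L^p$ norm of the residual (Theorem~\ref{thm:km}). Here $\alpha_n$ is the stepsize and $\kappa$ is the regularity constant.
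\item For RVI $Q$-learning, this lowers $K^6$ to $K^2\log^4(2K)$ in the main theorem of~\cite{kar1} (Theorem~\ref{thm:main}). The policy bound improves from $O(1/n)$ to $\exp(-\Omega(n/\log n))$ (Corollary~\ref{cor:policy}), and the worst-case rate improves from $\widetilde O(n^{-1/6})$ to $\widetilde O(n^{-1/4})$ (Corollary~\ref{cor:gapfree}).
\item Neither residual bound can be improved by more than logarithmic factors by any deterministic stepsize sequence (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Overview of the argument.}
The residual is the mean velocity of the iteration, so we study the effect of running the iteration slightly faster or slower. Take a block of iterations whose stepsizes are about $\alpha$ and sum to about $\ell$. Delete a few random steps from its first half, and insert equally many, on average, into its second half. The samples are i.i.d., so the edited run ends with almost the same law as the original run. Both endpoints are concentrated, and hence they differ by about $\sigma\sqrt{\alpha\ell}$.

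Convexity bounds the same difference from below. If the edits move a total stepsize $h$, the lower bound is $h$ times the difference between the average residuals of the two halves, each propagated to the end of the block by the linearized dynamics. The linearized dynamics change little as long as $h$ is a small multiple of $\sqrt\ell$. The two averages therefore differ by about $\sigma\sqrt\alpha$, whatever the block length. Halving the block repeatedly links the last residual to an average over a long block, which is small by a similar argument. Linear regularity then closes a recursion. For (iii), we build an MDP with a long cycle, which requires large stepsizes, and a noisy action, which requires small ones.

\paragraph{Related work.}
Almost-sure convergence was proved in~\cite{abb} and extended to weakly communicating MDPs in~\cite{wan}. Bravo and Cominetti~\cite{bc} obtained finite-time bounds through stochastic KM iterations. Chen et al.~\cite{chen} obtain $\widetilde O(\epsilon^{-2})$ complexity for a lazy variant under a reachability assumption. For maps that are non-expansive in the Euclidean norm, Tamizholi et al.~\cite{tcs} prove a residual rate of $\widetilde O(n^{-1/4})$; their assumption does not cover the Bellman operator. Algorithms with anchoring and variance reduction~\cite{lbc,zc} need fewer samples than RVI $Q$-learning, and~\cite{zc} independently develops linear regularity under the name Bellman sharpness. Our results, like those of~\cite{kar1,kar2}, concern the unmodified algorithm.

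Several of our tools are borrowed. The regularity estimates in Proposition~\ref{prop:known} are from~\cite{kar1}. The noise averaging in Lemma~\ref{lem:perturb} follows~\cite{bc,kar1}, and the final induction resembles the running-maximum argument of~\cite{kar2}. Linearization along greedy policies is standard; see, e.g.,~\cite{li}. The link between KM iterations and Bernoulli variables is developed in~\cite{csv}, and suffix averages are used for last-iterate bounds in~\cite{sz,tcs}. Pairing concentration with a law-preserving deformation is inspired by shear arguments for directed polymers~\cite{bl}. The cycle in our lower bound is an MDP version of the familiar slow rotation; see~\cite[Example 1]{tcs}. To our knowledge, the comparison by insertion and deletion in Lemma~\ref{lem:edit} is new.

\paragraph{Organization.}
Section~\ref{sec:setup} gives the model and the results. Section~\ref{sec:km} proves the general KM bound, and Section~\ref{sec:proofs} proves the results for RVI $Q$-learning. Section~\ref{sec:conclusion} lists open questions. The appendices contain two perturbation lemmas and the lower-bound instances.

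\section{Setup and Main Results}\label{sec:setup}

\subsection{Average-Reward MDPs}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the sup-norm and its induced matrix norm, and $\norm{x}_{\rm sp}=\max_ix(i)-\min_ix(i)$. Vector inequalities are coordinatewise. The relation $A\lesssim A'$ means that $A$ is at most a universal constant times $A'$.

Consider an MDP with finite state and action sets $\cS$ and $\cA$, transition probabilities $\mathsf p(s,a,s')$, and rewards $r(s,a,s')\in[0,1]$. Let $J(\pi,s)$ be the long-run average reward of a stationary policy $\pi$ from state $s$.

\begin{assumption}[Weakly communicating]\label{as:wc}
There is a set $\cS_{\rm c}\subseteq\cS$, closed under all actions, in which each state can be reached from each other state under some stationary deterministic policy. All other states are transient under every stationary policy.
\end{assumption}

The optimal average reward is then a constant $J^\star$. With $V_Q(s)=\max_aQ(s,a)$, define
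\[
(BQ)(s,a)=\sum_{s'}\mathsf p(s,a,s')\bigl(r(s,a,s')+V_Q(s')\bigr),\qquad \bar HQ=BQ-J^\star\bo .
\]
The fixed-point set $\fix(\bar H)$ is non-empty and invariant under constant shifts. Put $\cE(Q)=\inf_{q\in\fix(\bar H)}\norm{Q-q}$.

\paragraph{Useful MDP parameters.}
We use the parameters of~\cite{kar1}. In their definitions, $\pi$ ranges over stationary deterministic policies, $\tau_A$ is the hitting time of $A$, and an empty maximum is zero. Let
\[
D=\max\Bigl\{\max_{s\ne s'\in\cS_{\rm c}}\min_\pi\bE^\pi_s[\tau_{\{s'\}}],\ \max_\pi\max_{s\notin\cS_{\rm c}}\bE^\pi_s[\tau_{\cS_{\rm c}}]\Bigr\}.
\]
The policy gap $\gap$ is the least positive value of $\max_s(J^\star-J(\pi,s))$, or $1$ if there is none. Let $\mathcal T$ be the largest value of $\bE_s^\pi[\tau_A]$ over policies $\pi$ that are optimal from every state, states $s$, and sets $A$ that $\pi$ reaches almost surely from $s$. Finally, set
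\[
K=\max\{1+\mathcal T,\ (1+3D)(1+1/\gap)\},\qquad \bar D=2+3D,\qquad d=|\cS||\cA|,\qquad p_0=2+\log d .
\]

\begin{proposition}[{\cite[Proposition 1, Section 4.2 and Lemma 4]{kar1}}]\label{prop:known}
Under Assumption~\ref{as:wc}, every $Q$ satisfies
\[
\cE(Q)\le K\norm{Q-\bar HQ}\qquad\text{and}\qquad \cE(Q)\le(1+3D)\bigl(1+\norm{Q-\bar HQ}\bigr).
\]
Every $q\in\fix(\bar H)$ satisfies $\norm{V_q}_{\rm sp}\le3D$ and $\norm{q}_{\rm sp}\le1+3D$.
\end{proposition}

Thus the error bound
\begin{equation}\label{eq:eb}
\cE(Q)\le\kappa\norm{Q-\bar HQ}+b\qquad\text{for all }Q
\end{equation}
holds with $(\kappa,b)=(K,0)$. It also holds with $b=\bar D$ and any $\kappa\ge\bar D$. Moreover, $\cE(0)\le\bar D$ and
\[
\sigma:=1+\sup_{q\in\fix(\bar H)}\norm{V_q}_{\rm sp}\le1+3D .
\]

\subsection{Synchronous RVI $Q$-Learning}

From a fixed $Q_0$, the algorithm draws independent samples $Y^n_{s,a}\sim\mathsf p(s,a,\cdot)$ and updates every pair by
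\begin{equation}\label{eq:rvi}
Q_n(s,a)=Q_{n-1}(s,a)+\alpha_n\bigl(r(s,a,Y^n_{s,a})+V_{Q_{n-1}}(Y^n_{s,a})-Q_{n-1}(s,a)-f(Q_{n-1})\bigr).
\end{equation}
The normalization $f$ may be any real-valued function. Let $\pi_Q$ be a deterministic policy greedy for $Q$, and put
\[
\cR_n=\norm{Q_n-BQ_n}_{\rm sp},\qquad \Delta_n=\max_s\bigl(J^\star-J(\pi_{Q_n},s)\bigr),\qquad t_n=\sum_{k=1}^n\alpha_k .
\]
The span ignores constant vectors, so $\cR_n$ is the residual bounded in~\cite[Theorem 1]{kar1}. It is known that $\Delta_n\le\cR_n$~\cite[Proposition 2.1]{lbc}. Since $\Delta_n\in\{0\}\cup[\gap,1]$,
\begin{equation}\label{eq:policy}
\bE[\Delta_n]\le\frac{\bE[\cR_n^2]}{\gap},\qquad \bE[\Delta_n]\le\bP(\Delta_n>0)\le\bP(\cR_n\ge\gap).
\end{equation}
The upper bounds use the stepsizes
\begin{equation}\label{eq:steps}
\alpha_n=c(n+K_0)^{-a},\qquad 0<a\le1,\quad c>0,\quad K_0\in\{1,2,\dots\},\quad\alpha_1\le1 .
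\end{equation}

\subsection{Convergence Rates and Sample Complexity}

\begin{theorem}\label{thm:main}
There is a universal constant $C\ge1$ with the following property. Let Assumption~\ref{as:wc} hold, let $\kappa\ge2$ and $b\ge0$ satisfy \eqref{eq:eb}, and let $p\ge p_0$. Suppose that the stepsizes \eqref{eq:steps} satisfy
\begin{equation}\label{eq:cond}
cK_0^{1-a}\ge C\kappa^2,\qquad \alpha_1\le\frac1{Cp\kappa^2\log^4(2\kappa)} .
\end{equation}
Then, for every $n\ge0$,
\begin{equation}\label{eq:main}
\bigl(\bE[\cR_n^p]\bigr)^{1/p}\le C\Bigl[\cE(Q_0)\exp\Bigl(-\frac{t_n}{C\kappa^2}\Bigr)+\frac b\kappa+\sigma\log^2(2\kappa)\sqrt{p\,\alpha_{n+1}}\Bigr].
\end{equation}
In particular, if \eqref{eq:cond} holds with $\kappa=K$ and $p=p_0$, then:
\begin{enumerate}[(i)]
\item For every $a\in(0,1]$,
\[
\bE[\cR_n^2]\le2C^2\cE(Q_0)^2\exp\Bigl(-\frac{2t_n}{CK^2}\Bigr)+2C^2\sigma^2p_0\log^4(2K)\,\alpha_{n+1}.
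\]
\item For $a=1$ and $c=CK^2$,
\[
\bE[\cR_n^2]\le2C^2\cE(Q_0)^2\Bigl(\frac{K_0+1}{n+K_0+1}\Bigr)^2+\frac{2C^3K^2(1+3D)^2p_0\log^4(2K)}{n+K_0+1}.
\]
\end{enumerate}
\end{theorem}

In~\cite[Theorem 1]{kar1}, the coefficient of $\alpha_{n+1}$ has order $K^4(1+D)^2p_0$. Part (i) replaces $K^4$ by $\log^4(2K)$. The offset $K_0$ needed for $a=1$ also drops, from order $K^6(1+D)^2p_0$ to order $K^4p_0\log^4(2K)$. Unlike~\cite{kar1}, we do not compute the universal constant. From here on, $C$ denotes the constant of Theorem~\ref{thm:main}.

Dividing (i) or (ii) by $\gap$ bounds $\bE[\Delta_n]$. Higher moments give much faster decay, and they remove the dependence on $\mathcal T$.

\begin{corollary}[Policy error and sample complexity]\label{cor:policy}
Let Assumption~\ref{as:wc} and \eqref{eq:steps} hold. Put $\kappa=8C\bar D/\gap$ and $\Gamma=C\kappa^2\log^4(2\kappa)$.
\begin{enumerate}[(i)]
\item If $a<1$, then $\bP(\Delta_n>0)\le\exp(-n^a/(2c\Gamma))$ for all large $n$.
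\item If $a=1$ and $c\ge2C\kappa^2$, then $\bP(\Delta_n>0)\le\exp(-n/(c\Gamma\log n))$ for all large $n$.
\item Let $\epsilon\in(0,1)$, $Q_0=0$, $a=1$, $c=C\kappa^2\log(2\kappa)$ and $K_0=\lceil c\Gamma(p_0+\log(1/\epsilon))\rceil$. Then $\bP(\Delta_n>0)\le\epsilon$ for all
\[
n\ge2(K_0+1)=O\Bigl(\frac{\bar D^4}{\gap^4}\,\log^5\Bigl(\frac{\bar D}{\gap}\Bigr)\log\frac{2d}\epsilon\Bigr).
\]
\end{enumerate}
Each bound also holds for $\bE[\Delta_n]$.
\end{corollary}

For comparison, the guarantee $\bE[\Delta_n]\le\epsilon$ in~\cite[Corollary 1]{kar1} requires at least order $K^6(1+D)^2/(\gap\epsilon)$ iterations, and $K\ge\bar D/(2\gap)$. The next result uses stepsizes that need no knowledge of the MDP.

\begin{corollary}[Gap-free rate]\label{cor:gapfree}
Let Assumption~\ref{as:wc} hold, $Q_0=0$ and $\alpha_n=(n+1)^{-1/2}$. For $n\ge2$ and $p\ge p_0$, set
\[
\epsilon_{n,p}=9C^{3/2}\,\bar D\sqrt p\;\frac{\log^2n}{n^{1/4}} .
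\]
If $\epsilon_{n,p}\le1$, then $(\bE[\cR_n^p])^{1/p}\le\epsilon_{n,p}$. Consequently, $\bE[\Delta_n]\le\epsilon_{n,p_0}$ for every $n\ge2$.
\end{corollary}

For these stepsizes, \cite[Theorem 2.5]{kar2} gives, for each large $n$, an MDP with $D=1$ and $O(n^{1/4})$ states and actions on which $\Delta_n\ge1/(288\sqrt{1+t_n})$. The exponent in the policy bound is therefore exact for this schedule. For the residual, we prove lower bounds over all schedules.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all integers $w\ge1$ and $\nu\ge\max\{w,16\}$, there is a communicating MDP $\mathsf M_{\nu,w}$ with $\nu+w$ states, $\nu$ actions, $w\le D\le w+2$ and $\nu\le K\le90\nu$, such that the following holds. For $Q_0=0$, every $f$, and every deterministic sequence $(\alpha_n)_{n\ge1}$ in $[0,1]$:
\begin{enumerate}[(i)]
\item On each $\mathsf M_{\nu,w}$, we have $\limsup_{n}n\,\bE[\cR_n^2]\ge2^{-17}\nu^2w^2$.
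\item For each $w$, we have $\limsup_{n}\sqrt n\,\max_{\nu\le n}\bE_{\mathsf M_{\nu,w}}[\cR_n^2]\ge2^{-18}w^2$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:main}(ii), and part (ii) matches Corollary~\ref{cor:gapfree}, up to logarithmic factors. Every MDP has $K\ge1+3D$, so these instances cover all possible orders of magnitude of $K$ and $1+D$.

\section{Stochastic KM Iterations for Bellman-Type Maps}\label{sec:km}

\subsection{Setup and Assumptions}

A Bellman-type map is a coordinatewise supremum of affine maps with stochastic matrices. It is therefore convex, monotone and non-expansive. The class contains the identity $I$ and is closed under composition and convex combination.

\begin{assumption}[Sampled maps]\label{as:maps}
The random maps $\hT_1,\hT_2,\dots$ on $\bR^d$ are i.i.d.\ and take finitely many values, all of Bellman type. Their mean $T$ has a fixed point, and $\Vert\hT_1q-q\Vert\le\sigma$ almost surely for every $q\in\fix(T)$.
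\end{assumption}

In this section $\cE(x)$ is the distance from $x$ to $\fix(T)$. Put $R(x)=Tx-x$ and $M_k(x)=\hT_kx-Tx$. Both $R$ and $M_k$ are $2$-Lipschitz, so
\begin{equation}\label{eq:basic}
\norm{R(x)}\le2\cE(x),\qquad\norm{M_k(x)}\le\sigma+2\cE(x).
\end{equation}

\begin{assumption}[Error bound]\label{as:eb}
For some $\kappa\ge2$ and $b\ge0$, $\cE(x)\le\kappa\norm{R(x)}+b$ for all $x$.
\end{assumption}

A \emph{step} with stepsize $\beta$ and sample $\hT$ is the map $I+\beta(\hT-I)$. We study
\begin{equation}\label{eq:km}
x_k=S_kx_{k-1},\qquad S_k=I+\alpha_k(\hT_k-I),
\end{equation}
where $x_0$ takes finitely many values and is independent of the samples. Every random vector below takes finitely many values, so all moments are finite. Let $\cF_k$ be generated by $x_0,\hT_1,\dots,\hT_k$, and write $r_k=R(x_k)$.

Fix $p\ge2+\log d$, and write $\norm X_p=(\bE\norm X^p)^{1/p}$ for a random vector $X$. Real martingale differences satisfy $\norm{\sum_kU_k}_p^2\le(p-1)\sum_k\norm{U_k}_p^2$~\cite[Theorem 2.1]{rio}. Applying this to each coordinate and using $d^{1/p}\le e$ gives, for martingale differences in $\bR^d$,
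\begin{equation}\label{eq:mart}
\Bigl\Vert\sum_kU_k\Bigr\Vert_p\le e\sqrt p\,\Bigl(\sum_k\norm{U_k}_p^2\Bigr)^{1/2}.
\end{equation}

\subsection{The Residual Bound}

\begin{theorem}\label{thm:km}
There is a universal constant $C_0\ge1$ such that the following holds. Under Assumptions~\ref{as:maps} and~\ref{as:eb}, suppose that the stepsizes \eqref{eq:steps} satisfy \eqref{eq:cond} with $C_0$ in place of $C$. Then, for every $n\ge0$,
\[
\norm{r_n}_p\le C_0\Bigl[\norm{\cE(x_0)}_p\exp\Bigl(-\frac{t_n}{C_0\kappa^2}\Bigr)+\frac b\kappa+\sigma\log^2(2\kappa)\sqrt{p\,\alpha_{n+1}}\Bigr].
\]
\end{theorem}

\subsection{Proof of the Residual Bound}

The next two lemmas concern one block of iterations and do not use Assumption~\ref{as:eb}. Fix $0\le m<n$, and put $\alpha=\alpha_n$ and $\ell_0=(n-m)\alpha$. Assume that
\begin{equation}\label{eq:block}
n-m\le\varepsilon_0(m+K_0),\qquad p\alpha(1+\ell_0)\le\varepsilon_0,
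\end{equation}
where $\varepsilon_0\le1/100$ is a universal constant chosen in Lemma~\ref{lem:block}. The constants hidden by $\lesssim$ in these two lemmas do not depend on $\varepsilon_0$. With $\lambda=2/(m+K_0)$, \eqref{eq:steps} and the mean value theorem give
\begin{equation}\label{eq:slow}
\alpha\le\alpha_k\le2\alpha_{n+1}\le2\alpha,\qquad|\alpha_k-\alpha_{k'}|\le\lambda\alpha|k-k'|,\qquad m<k,k'\le n .
\end{equation}
Define
\[
\rho=\max_{m\le k<n}\norm{r_k}_p,\qquad\bar\sigma=\sigma+2\max_{m\le k<n}\norm{\cE(x_k)}_p,\qquad\eta=\bar\sigma\sqrt{p\alpha}.
\]
By \eqref{eq:basic}, $\norm{M_k(x_{k-1})}_p\le\bar\sigma$ for $m<k\le n$.

Let $P_k$ be a matrix given by Definition~\ref{def:bellman} for $\hT_k$ at $x_{k-1}$, selected by a fixed rule. The linearized dynamics are described by the stochastic matrices
\[
A_k=I+\alpha_k(P_k-I),\qquad\Phi_k=A_nA_{n-1}\cdots A_{k+1},\qquad\Phi_n=I .
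\]

\subsubsection{Inserting and Deleting Steps}

\begin{lemma}\label{lem:edit}
Let $N\le n-m$ be an integer with $\ell:=N\alpha\ge1/200$, and put $n_0=n-N$. Let $\alpha^{1/3}\le\tau\le1$, $\theta=\tau/\sqrt{1+\ell}$ and $h=\theta\ell$. For any deterministic $\theta_{n_0+1},\dots,\theta_n\in[-\theta,\theta]$,
\begin{equation}\label{eq:edit}
\frac1h\Bigl\Vert\sum_{k=n_0+1}^n\theta_k\alpha_k\Phi_kr_{k-1}\Bigr\Vert_p\lesssim(\tau+\lambda N)\rho+\frac\eta\tau+\chi\,\frac{\norm{\cE(x_{n_0})}_p}{\tau\sqrt{1+\ell}},
\end{equation}
where $\chi=0$ if $\sum_k\theta_k=0$, and $\chi=1$ otherwise.
\end{lemma}

\begin{proof}
The index $k$ ranges over $n_0<k\le n$. The hypotheses and \eqref{eq:block} give
\begin{equation}\label{eq:scales}
1+\ell\lesssim\ell,\qquad\tau\sqrt{1+\ell}\lesssim h\le\tau\sqrt\ell,\qquad\alpha h\le\sqrt{p\alpha}\,h\le\tau,\qquad\lambda N\le1 .
\end{equation}
We use Lemmas~\ref{lem:perturb} and~\ref{lem:drift} of Appendix~\ref{app:support}.

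\emph{Step 1: an auxiliary iteration with modified speed.} Set $z_{n_0}=x_{n_0}$ and $z_k=G_kz_{k-1}$, where
\[
\widetilde S_k=I+(1+\theta_k)\alpha_k(\hT_k-I),\qquad
G_k=\begin{cases}\widetilde S_k,&\theta_k\le0,\\ S_k\circ(I+\theta_k\alpha_kR),&\theta_k>0.\end{cases}
\]
Each $G_k$ is of Bellman type, $G_k-I$ is $8\alpha$-Lipschitz, and $z_k$ is $\cF_k$-measurable. If $\theta_k\le0$, then
\[
x_k=G_kx_{k-1}+|\theta_k|\alpha_k\bigl(r_{k-1}+M_k(x_{k-1})\bigr).
\]
If $\theta_k>0$, then $\norm{x_k-G_kx_{k-1}}\le\theta_k\alpha_k\norm{r_{k-1}}$. Lemma~\ref{lem:perturb} with $\gamma=4\alpha$ shows that $\delta_k:=z_k-x_k$ satisfies
\begin{equation}\label{eq:delta}
\max_k\norm{\delta_k}_p\lesssim\theta\ell\rho+\theta\eta(1+\ell)\lesssim h(\rho+\eta).
\end{equation}

\emph{Step 2: a lower bound on $\delta_n$.} Suppose that $\theta_k>0$. Since $S_k-I$ is $2\alpha_k$-Lipschitz,
\[
z_k=S_kz_{k-1}+\theta_k\alpha_kR(z_{k-1})+w_k=\widetilde S_kz_{k-1}-\theta_k\alpha_kM_k(z_{k-1})+w_k,
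\]
where $\norm{w_k}\le2\theta\alpha_k^2\norm{R(z_{k-1})}$. For $\theta_k\le0$, put $w_k=0$. Let $\widetilde A_k=I+(1+\theta_k)\alpha_k(P_k-I)$, which is a stochastic matrix. By Definition~\ref{def:bellman},
\[
\widetilde S_kz_{k-1}\ge\widetilde S_kx_{k-1}+\widetilde A_k\delta_{k-1}=x_k+\theta_k\alpha_k\bigl(r_{k-1}+M_k(x_{k-1})\bigr)+\widetilde A_k\delta_{k-1}.
\]
For either sign of $\theta_k$, we obtain
\begin{equation}\label{eq:lin}
\delta_k\ge\widetilde A_k\delta_{k-1}+\theta_k\alpha_kr_{k-1}+U_k+w_k,
\end{equation}
with the martingale differences
\[
U_k=\begin{cases}\theta_k\alpha_kM_k(x_{k-1}),&\theta_k\le0,\\ \theta_k\alpha_k\bigl(M_k(x_{k-1})-M_k(z_{k-1})\bigr),&\theta_k>0.\end{cases}
\]
By \eqref{eq:delta} and the Lipschitz bounds on $M_k$ and $R$,
\[
\norm{U_k}_p\lesssim\theta\alpha\bigl(\bar\sigma+h(\rho+\eta)\bigr),\qquad\norm{w_k}_p\lesssim\theta\alpha^2\bigl(\rho+h(\rho+\eta)\bigr).
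\]
Define $u_{n_0}=0$ and $u_k=\widetilde A_ku_{k-1}+U_k+w_k$. Compare this sequence with the zero sequence by Lemma~\ref{lem:perturb}, again with $\gamma=4\alpha$. Using \eqref{eq:scales} and $\alpha\le\tau$,
\begin{equation}\label{eq:u}
\norm{u_n}_p\lesssim h\alpha\bigl(\rho+h(\rho+\eta)\bigr)+h\sqrt{p\alpha}\bigl(\bar\sigma+h(\rho+\eta)\bigr)\lesssim h(\tau\rho+\eta).
\end{equation}
Put $\widetilde\Phi_k=\widetilde A_n\cdots\widetilde A_{k+1}$. These matrices are nonnegative, so iterating \eqref{eq:lin} gives
\begin{equation}\label{eq:iterated}
\delta_n\ge\sum_k\theta_k\alpha_k\widetilde\Phi_kr_{k-1}+u_n .
\end{equation}

We next replace $\widetilde\Phi_k$ by $\Phi_k$. Expanding the product gives
\[
\Phi_k=\sum_{\omega\in\{0,1\}^{n-k}}\mu(\omega)\,P_n^{\omega_n}\cdots P_{k+1}^{\omega_{k+1}},
\]
where $\mu$ is the product of Bernoulli laws with parameters $\alpha_i$. The same formula holds for $\widetilde\Phi_k$, with the product law $\widetilde\mu$ whose parameters are $(1+\theta_i)\alpha_i$. Each matrix product is stochastic. By Cauchy--Schwarz, on every sample path,
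\[
\Vert\widetilde\Phi_k-\Phi_k\Vert^2\le\sum_\omega\frac{\widetilde\mu(\omega)^2}{\mu(\omega)}-1=\prod_{i=k+1}^n\Bigl(1+\frac{\theta_i^2\alpha_i}{1-\alpha_i}\Bigr)-1\le e^{4\theta^2\ell}-1\le64\tau^2 .
\]
Together with \eqref{eq:u} and \eqref{eq:iterated}, this yields a random vector $X$ such that
\begin{equation}\label{eq:lowerdelta}
\sum_k\theta_k\alpha_k\Phi_kr_{k-1}\le\delta_n+X,\qquad\norm X_p\lesssim h(\tau\rho+\eta).
\end{equation}

\emph{Step 3: domination by an edited run.} Take marks $\zeta_k\sim\mathrm{Bernoulli}(|\theta_k|)$ and copies $\hT_k'$ of $\hT_1$, all independent of one another and of $\cF_n$. Let $S_k'=I+\alpha_k(\hT_k'-I)$. Define $y_{n_0}=x_{n_0}$ and
\[
y_k=\begin{cases}S_ky_{k-1},&\zeta_k=0,\\ y_{k-1},&\zeta_k=1,\ \theta_k<0\quad\text{(deletion)},\\ S_kS_k'y_{k-1},&\zeta_k=1,\ \theta_k>0\quad\text{(insertion)}.\end{cases}
\]
Average over $(\zeta_k,\hT_k')$ with $\cF_n$ and $y_{k-1}$ fixed. If $\theta_k\le0$, the result is $G_ky_{k-1}$. If $\theta_k>0$, then $y_k=S_k(y_{k-1}+\zeta_k\alpha_k(\hT_k'y_{k-1}-y_{k-1}))$, and the result is at least $G_ky_{k-1}$ by convexity of $S_k$. The map $G_k$ is convex and $\cF_n$-measurable, so Jensen's inequality gives $\bE[y_k\mid\cF_n]\ge G_k\bE[y_{k-1}\mid\cF_n]$. By monotonicity and induction, $\bE[y_n\mid\cF_n]\ge z_n$. Hence
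\begin{equation}\label{eq:upperdelta}
\delta_n\le X':=\bE[y_n-x_n\mid\cF_n].
\end{equation}
Write $y^\zeta$ for the edited run with a fixed pattern $\zeta$ of marks. The inequalities of Minkowski and Jensen give
\begin{equation}\label{eq:patterns}
\norm{X'}_p\le\sum_\zeta\bP(\zeta)\,\Vert y_n^\zeta-x_n\Vert_p .
\end{equation}

\emph{Step 4: the edited run ends near $x_n$.} Fix $\zeta$. Let $Z=\sum_k\zeta_k$, and let $N'=N+\sum_k\operatorname{sign}(\theta_k)\zeta_k$ be the number of steps made by $y^\zeta$. The samples in these steps are i.i.d.\ and independent of $x_{n_0}$.

Build a run $x'$ from $x_{n_0}$ with the original stepsizes $\alpha_{n_0+1},\dots,\alpha_n$. Its last $\min\{N,N'\}$ steps use the last $\min\{N,N'\}$ samples of $y^\zeta$, in the same order. Any earlier steps use fresh samples. Then $(x_k')_{n_0\le k\le n}$ has the same law as $(x_k)_{n_0\le k\le n}$.

Just before the shared samples, one of the two runs is at $x_{n_0}$, and the other has made $|N'-N|\le Z$ steps from $x_{n_0}$. By Lemma~\ref{lem:drift} with $\gamma=2\alpha$, their $L^p$ distance at that point is $\lesssim\psi+\eta(1+\alpha Z)$, where
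\[
\psi=\min\bigl\{\alpha|N'-N|\rho,\ \norm{\cE(x_{n_0})}_p\bigr\}.
\]
A sample that $x'$ uses with stepsize $\alpha_k$ is used by $y^\zeta$ with a stepsize $\alpha_{k'}$ such that $|k-k'|\le Z$. If $F$ is that step of $y^\zeta$ and $M$ is the noise map of its sample, then
\[
x_k'=Fx_{k-1}'+(\alpha_k-\alpha_{k'})\bigl(R(x_{k-1}')+M(x_{k-1}')\bigr),\qquad|\alpha_k-\alpha_{k'}|\le\lambda\alpha Z .
\]
The noise terms are martingale differences along $x'$. Equality in law gives $\Vert R(x_{k-1}')\Vert_p\le\rho$ and $\Vert M(x_{k-1}')\Vert_p\le\bar\sigma$. Lemma~\ref{lem:perturb} with $\gamma=2\alpha$ now yields
\begin{equation}\label{eq:coupling}
\Vert y_n^\zeta-x_n'\Vert_p\lesssim\psi+\eta(1+\alpha Z)+\lambda Z\ell(\rho+\eta).
\end{equation}

To compare $x_n'$ with $x_n$, let $\Psi_k(x)=\bE[S_n\cdots S_{k+1}x]$. This map is non-expansive, and $\bE[x_n\mid\cF_k]=\Psi_k(x_k)$. By \eqref{eq:basic}, $x_k$ lies within $\alpha_k(\sigma+2\cE(x_{k-1}))$ of an $\cF_{k-1}$-measurable point. The increments of the martingale $\Psi_k(x_k)$ thus have $L^p$ norm at most $4\alpha\bar\sigma$. By \eqref{eq:mart}, $\norm{x_n-\Psi_{n_0}(x_{n_0})}_p\le4e\eta\sqrt\ell$. The same bound holds for $x_n'$, so
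\begin{equation}\label{eq:conc}
\norm{x_n'-x_n}_p\le8e\eta\sqrt\ell .
\end{equation}

\emph{Step 5: averaging over the marks.} We have $\bE Z\le\theta N$, so $\alpha\bE Z\le h$ and $\lambda\ell\,\bE Z\le\lambda Nh$. If $\sum_k\theta_k=0$, then $N'-N$ has mean zero and variance at most $\theta N$. In that case
\[
\bE\psi\le\rho\sqrt{\alpha h}\lesssim h\tau\rho,
\]
because $\alpha\le\tau^3$ and $\tau\lesssim h$. Otherwise we use $\psi\le\norm{\cE(x_{n_0})}_p$. Combining \eqref{eq:patterns}--\eqref{eq:conc} with \eqref{eq:scales} gives
\[
\norm{X'}_p\lesssim h(\tau+\lambda N)\rho+\eta\sqrt\ell+\chi\norm{\cE(x_{n_0})}_p .
\]
The same bound holds for $\norm X_p$. By \eqref{eq:lowerdelta} and \eqref{eq:upperdelta}, the sum in \eqref{eq:edit} is at most $X+X'$ in every coordinate. The matrices $\Phi_k$ do not depend on $(\theta_k)$, so repeating the argument with $(-\theta_k)$ bounds the negative of the sum in the same way. Adding the two bounds and dividing by $h$ proves \eqref{eq:edit}.
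\end{proof}

\subsubsection{From Block Averages to the Last Iterate}

\begin{lemma}[Block estimate]\label{lem:block}
There are universal constants $\varepsilon_0>0$ and $C_1\ge1$ such that \eqref{eq:block} implies
\[
\norm{r_n}_p\le\frac\rho{16}+C_1\frac{\norm{\cE(x_m)}_p}{\sqrt{1+\ell_0}}+C_1\Lambda^2\eta,\qquad\Lambda=\log(e+\ell_0).
\]
\end{lemma}

\begin{proof}
First let $N\le n-m$ satisfy $N\alpha\le1/200$, and let $n-N<k\le n$. Summing the increments of \eqref{eq:km} and using \eqref{eq:mart} gives
\begin{equation}\label{eq:short}
\norm{r_n-r_{k-1}}_p\le2\norm{x_n-x_{k-1}}_p\le4N\alpha\rho+4e\eta\sqrt{N\alpha}\le\frac\rho{50}+\eta .
\end{equation}
If $\ell_0\le1/200$, the lemma follows from \eqref{eq:short} with $k=m+1$ and from \eqref{eq:basic}. Assume now that $\ell_0>1/200$, and define
\[
W_N=\frac1{N\alpha}\sum_{k=n-N+1}^n\alpha_k\Phi_kr_{k-1}.
\]
Let $N_0=n-m$ and $N_{j+1}=\lceil N_j/2\rceil$, and let $J$ be the first index with $N_J\alpha\le1/200$. It exists because $\alpha\le1/200$. For $j<J$ we have $N_j\ge2$, and so $N_{j+1}\le2N_j/3$. Hence $J\lesssim\Lambda$ and $\lambda\sum_{j\le J}N_j\le6\varepsilon_0$.

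On the shortest block, $n-N_J<k\le n$, we have $\norm{\Phi_k-I}\le4N_J\alpha\le1/50$ and $|\alpha_k/\alpha-1|\le2\varepsilon_0$. With \eqref{eq:short}, this gives
\begin{equation}\label{eq:bottom}
\norm{r_n-W_{N_J}}_p\le\Bigl(\frac1{25}+2\varepsilon_0\Bigr)\rho+\eta .
\end{equation}

Let $\tau_0\in(0,1)$ be a constant to be chosen. Since $\alpha\Lambda^3\lesssim\alpha(1+\ell_0)\le\varepsilon_0$, we have $\alpha^{1/3}\le\tau_0/\Lambda$ once $\varepsilon_0$ is small enough in terms of $\tau_0$. For $j<J$, apply Lemma~\ref{lem:edit} with $N=N_j$, $\tau=\tau_0/\Lambda$ and
\[
\theta_k=\begin{cases}-\theta,&n-N_j<k\le n-N_{j+1},\\ \theta\,(N_j/N_{j+1}-1),&n-N_{j+1}<k\le n.\end{cases}
\]
These weights lie in $[-\theta,\theta]$ and sum to zero. The sum in \eqref{eq:edit} equals $h(W_{N_{j+1}}-W_{N_j})$. Adding the resulting bounds over $j<J$ gives
\begin{equation}\label{eq:middle}
\norm{W_{N_J}-W_{N_0}}_p\lesssim(\tau_0+\varepsilon_0)\rho+\frac{\Lambda^2\eta}{\tau_0}.
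\end{equation}
Finally, Lemma~\ref{lem:edit} with $N=N_0$, $\tau=\tau_0$ and all $\theta_k=\theta$ gives
\begin{equation}\label{eq:top}
\norm{W_{N_0}}_p\lesssim(\tau_0+\varepsilon_0)\rho+\frac\eta{\tau_0}+\frac{\norm{\cE(x_m)}_p}{\tau_0\sqrt{1+\ell_0}}.
\end{equation}
Add \eqref{eq:bottom}--\eqref{eq:top}. Choose $\tau_0$, and then $\varepsilon_0$, so small that the total coefficient of $\rho$ is at most $1/16$.
\end{proof}

\subsubsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:km}]
Set $L=(32C_1\kappa)^2$. Given $n\ge1$, let $m$ be the largest integer in $[0,n)$ with $(n-m)\alpha_n\ge L$, and let $m=0$ if there is none. In both cases $\ell_0=(n-m)\alpha_n\le L+1$. The stepsize conditions give
\[
\frac{n-m}{n+K_0}\le\frac{L+1}{c(n+K_0)^{1-a}}\le\frac{L+1}{C_0\kappa^2},\qquad p\alpha_n(1+\ell_0)\le\frac{L+2}{C_0\kappa^2}.
\]
Hence \eqref{eq:block} holds if $C_0$ is a large enough universal constant. By \eqref{eq:slow}, $t_n-t_m\le2\ell_0\le4L$.

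Assumption~\ref{as:eb} gives $\norm{\cE(x_k)}_p\le\kappa(\rho+b/\kappa)$ for $m\le k<n$. Also $\Lambda\lesssim\log(2\kappa)$. For large $C_0$, the second stepsize condition therefore gives $2C_1\Lambda^2\kappa\sqrt{p\alpha_n}\le1/32$, and so
\[
C_1\Lambda^2\eta\le C_1\Lambda^2\sigma\sqrt{p\alpha_n}+\frac{\rho+b/\kappa}{32}.
\]
If $\ell_0\ge L$, the middle term in Lemma~\ref{lem:block} is at most $(\rho+b/\kappa)/32$. Otherwise $m=0$ and $t_n\le4L$, so that term is at most $eC_1\norm{\cE(x_0)}_pe^{-t_n/(4L)}$. Define
\[
g_n=\norm{\cE(x_0)}_p\,e^{-t_n/(4L)}+\frac b\kappa+\sigma\log^2(2\kappa)\sqrt{p\alpha_{n+1}} .
\]
In both cases, Lemma~\ref{lem:block} gives
\[
\norm{r_n}_p\le\frac18\max_{m\le k<n}\norm{r_k}_p+C_2g_n,
\]
where $C_2\ge1$ is universal and does not depend on $C_0$.

For $m\le k<n$ we have $t_n-t_k\le4L$ and $\alpha_{k+1}\le2\alpha_{n+1}$, so $g_k\le eg_n$. Since $\norm{r_0}_p\le2g_0$ and $e/4+1<2$, induction on $n$ gives $\norm{r_n}_p\le2C_2g_n$. It remains to take $C_0\ge\max\{2C_2,\,4(32C_1)^2\}$.
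\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Reduction to the Centered Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
(\hT_kQ)(s,a)=r(s,a,Y^k_{s,a})+V_Q(Y^k_{s,a})-J^\star .
\]
These maps are i.i.d., take finitely many values, and have mean $\bar H$. For all $Q,Q'$ and every state $y$,
\[
V_{Q'}(y)\ge V_Q(y)+(Q'-Q)(y,\pi_Q(y)).
\]
Thus $\hT_k$ is of Bellman type: row $(s,a)$ of $P$ is the point mass at $(y,\pi_Q(y))$ with $y=Y^k_{s,a}$. For $q\in\fix(\bar H)$, each coordinate of $\hT_kq-q$ has mean zero and ranges over an interval of length at most $1+\norm{V_q}_{\rm sp}\le\sigma$. So Assumption~\ref{as:maps} holds. Assumption~\ref{as:eb} is \eqref{eq:eb}.

Run \eqref{eq:km} from $x_0=Q_0$. Since $\hT_k$ commutes with constant shifts, induction shows that $Q_n-x_n$ is a multiple of $\bo$, as in~\cite[Section 4.1]{kar1}. Hence
\begin{equation}\label{eq:reduce}
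\cR_n=\norm{r_n}_{\rm sp}\le2\norm{r_n},
\end{equation}
and Theorem~\ref{thm:km} gives \eqref{eq:main} with $C=2C_0$.

For (i), take $b=0$, square \eqref{eq:main}, and use $p_0\ge2$. For (ii), use also the integral comparison
\begin{equation}\label{eq:harmonic}
t_n-t_m\ge c\log\frac{n+K_0+1}{m+K_0+1}\qquad(a=1,\ 0\le m\le n)
\end{equation}
with $m=0$.
\end{proof}

\subsection{Proofs of the Policy Bounds and the Gap-Free Rate}

We first restart the iteration at an intermediate time. For $q\in\fix(\bar H)$, we have $\norm{S_kx-q}\le\norm{x-q}+\alpha_k\sigma$. Thus $\cE(x_m)\le\cE(Q_0)+\bar Dt_m$ on every sample path. Suppose that $\kappa\ge\bar D$, $p\ge p_0$, $0\le m\le n$, and
\begin{equation}\label{eq:restartcond}
c(m+K_0)^{1-a}\ge C\kappa^2,\qquad\alpha_{m+1}\le\frac1{Cp\kappa^2\log^4(2\kappa)} .
\end{equation}
Apply Theorem~\ref{thm:km} from $x_m$, with offset $K_0+m$ and $b=\bar D$. The second condition gives $\sigma\log^2(2\kappa)\sqrt{p\alpha_{n+1}}\le\bar D/\kappa$. By \eqref{eq:reduce},
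\begin{equation}\label{eq:restart}
\bigl(\bE[\cR_n^p]\bigr)^{1/p}\le C\bigl(\cE(Q_0)+\bar Dt_m\bigr)\exp\Bigl(-\frac{t_n-t_m}{C\kappa^2}\Bigr)+\frac{2C\bar D}\kappa .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
For the stated $\kappa$, the last term of \eqref{eq:restart} equals $\gap/4$. If the first term is at most $\gap/10$, the sum is less than $\gap/e$. Markov's inequality and \eqref{eq:policy} then give $\bE[\Delta_n]\le\bP(\Delta_n>0)\le e^{-p}$. It remains to choose $m$ and $p$.

For (i), take $m=\lceil n/2\rceil$ and $p=n^a/(2c\Gamma)$. For large $n$, we have $p\ge p_0$ and \eqref{eq:restartcond} holds. Both $t_m$ and $t_n-t_m$ have order $n^{1-a}$, so the first term tends to zero.

For (ii), take $m=\lceil n/\log n\rceil$ and $p=n/(c\Gamma\log n)$. The conditions again hold for large $n$. Here $t_m=O(\log n)$, while \eqref{eq:harmonic} and $c\ge2C\kappa^2$ bound the exponential by $O(1/\log^2n)$. The first term again tends to zero.

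For (iii), take $m=0$ and $p=p_0+\log(1/\epsilon)$. The choices of $c$ and $K_0$ give \eqref{eq:restartcond}. If $n\ge2(K_0+1)$, then $t_n\ge c$ by \eqref{eq:harmonic}. Since $\cE(0)\le\bar D$, the first term is at most $C\bar D/(2\kappa)=\gap/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gapfree}]
Take $m=\lfloor n/2\rfloor$ and
\[
\kappa=\frac{n^{1/4}}{3\sqrt{Cp}\,\log^2n},
\]
so that $\epsilon_{n,p}=3C\bar D/\kappa$ and $2\kappa\le n$. If $\epsilon_{n,p}\le1$, then $\kappa\ge\bar D\ge2$, and hence $n\ge4$. We have $Cp\kappa^2\log^4(2\kappa)\le\sqrt n/9\le\sqrt{m+1}$, which gives both conditions in \eqref{eq:restartcond}. Moreover, $t_m\le2\sqrt n$ and
\[
\frac{t_n-t_m}{C\kappa^2}\ge\frac{\sqrt n}{3C\kappa^2}=3p\log^4n\ge6\log n .
\]
The first term of \eqref{eq:restart} is therefore at most $C\bar D(1+2\sqrt n)n^{-6}\le C\bar D/\kappa$. This proves the residual bound. The policy bound follows from $\Delta_n\le\min\{1,\cR_n\}$.
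\end{proof}

\subsection{Proof of the Lower Bounds}

Appendix~\ref{app:lower} proves the following proposition.

\begin{proposition}\label{prop:instance}
There are communicating MDPs $\mathsf M_{\nu,w}$ with the sizes and parameters stated in Theorem~\ref{thm:lower} and with the following properties. For $Q_0=0$ and any deterministic stepsizes in $[0,1]$,
\begin{equation}\label{eq:cycle}
\cR_k^2\ge\frac{w^2}{32\nu^2}\exp\Bigl(-\frac{80\,t_k}{\nu^2}\Bigr),\qquad k\ge0 .
\end{equation}
If $t_k\to\infty$, there are also numbers $v_k\ge0$ such that, for all large $k$,
\begin{equation}\label{eq:variance}
\bE[\cR_k^2]\ge\frac{w^2}{256}\,v_k,\qquad v_k\ge(1-\alpha_k)^2v_{k-1}+\alpha_k^2 .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A>0$ and $\beta\in\{1/2,1\}$. Suppose that, on one of the instances, $\bE[\cR_k^2]\le Aw^2k^{-\beta}/256$ for all large $k$. Then $t_k\to\infty$ by \eqref{eq:cycle}, so \eqref{eq:variance} applies and $v_k\le Ak^{-\beta}$ for large $k$. Since $2\alpha_kv_{k-1}\le\alpha_k^2/2+2v_{k-1}^2$, the recursion gives
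\[
\alpha_k^2\le2(v_k-v_{k-1})+4v_{k-1}^2 .
\]
Sum over $n<k\le2n$ and apply Cauchy--Schwarz. For all large $n$,
\begin{equation}\label{eq:doubling}
t_{2n}-t_n\le\bigl(2An^{1-\beta}+4A^2n^{2-2\beta}\bigr)^{1/2}\le2An^{1-\beta}+\tfrac12 .
\end{equation}

If (i) fails, this applies with $\beta=1$ and $A=\nu^2/512$. Since $\nu\ge16$, it gives $t_{2^j}\le3\nu^2j/512+O(1)$. By \eqref{eq:cycle}, $\cR_{2^j}^2$ is then at least a positive constant times $e^{-15j/32}$. As $15/32<\log2$, this contradicts $\bE[\cR_{2^j}^2]=O(2^{-j})$.

If (ii) fails, then \eqref{eq:doubling} holds with $\beta=1/2$ and $A=2^{-10}$. For large $n=2^j$, it gives $t_n\le5A\sqrt n+O(\log n)\le\sqrt n/80$. On the instance with $\nu=\lceil n^{1/4}\rceil$, \eqref{eq:cycle} then gives $\cR_n^2\ge w^2/(32e\nu^2)\ge w^2/(100\sqrt n)$ for large $j$. This contradicts the failure of (ii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

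The long memory of synchronous RVI $Q$-learning amplifies the noise in its residual by at most a polylogarithmic factor. This gives the mean-squared residual rates $\widetilde O(K^2(1+D)^2/n)$ and $\widetilde O((1+D)^2/\sqrt n)$. Each is optimal up to logarithms among deterministic stepsize sequences.

We do not know whether the factor $\log^4(2K)$ can be removed. Theorem~\ref{thm:lower} concerns the residual under one infinite stepsize sequence. It does not cover schedules tuned to a known final iteration, and it does not show that the fourth power in Corollary~\ref{cor:policy}(iii) is necessary. Our comparison argument uses independence of the samples, so Markovian sampling would need a further idea.

\appendix

\section{Supporting Lemmas}\label{app:support}

We use the notation of Section~\ref{sec:km}.

\begin{lemma}[Perturbed recursions]\label{lem:perturb}
Let $0<\gamma\le1$. Let $F_1,\dots,F_N$ be random non-expansive maps such that each $F_k-I$ is $2\gamma$-Lipschitz. Suppose that
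\[
u_k=F_ku_{k-1}+U_k+w_k,\qquad u_k'=F_ku_{k-1}',
\]
where the $U_k$ are martingale differences with $\norm{U_k}_p\le\gamma s$. No adaptedness is required of $F_k$ or $w_k$. Then
\[
\norm{u_N-u_N'}_p\le\norm{u_0-u_0'}_p+\sum_{k=1}^N\norm{w_k}_p+es\sqrt{p\gamma}\,(1+3N\gamma).
\]
\end{lemma}

\begin{proof}
Let $\xi_0=0$ and $\xi_k=(1-\gamma)\xi_{k-1}+U_k$. Since $\sum_{i\ge0}(1-\gamma)^{2i}\le1/\gamma$, \eqref{eq:mart} gives $\norm{\xi_k}_p\le es\sqrt{p\gamma}$. The sequence $v_k=u_k-\xi_k$ satisfies
\[
v_k=F_kv_{k-1}+\bigl[(F_k-I)u_{k-1}-(F_k-I)v_{k-1}\bigr]+\gamma\xi_{k-1}+w_k .
\]
Hence, on every sample path,
\[
\norm{v_k-u_k'}\le\norm{v_{k-1}-u_{k-1}'}+3\gamma\norm{\xi_{k-1}}+\norm{w_k}.
\]
Sum over $k$, add $\norm{\xi_N}$, and take $L^p$ norms.
\end{proof}

\begin{lemma}[Displacement]\label{lem:drift}
Let Assumption~\ref{as:maps} hold. Let $v'$ be obtained from a random vector $v$ by $j$ steps with deterministic stepsizes at most $\gamma\le1$, whose samples are i.i.d.\ copies of $\hT_1$ independent of $v$. Then
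\[
\norm{v'-v}_p\le\min\bigl\{j\gamma\norm{R(v)}_p,\ 2\norm{\cE(v)}_p\bigr\}+e\bigl(\sigma+2\norm{\cE(v)}_p\bigr)\sqrt{p\gamma}\,(1+3j\gamma).
\]
\end{lemma}

\begin{proof}
Let $F_k$ be the $k$th step, with stepsize $\beta_k$ and noise map $M_k$. The constant sequence $v$ satisfies
\[
v=F_kv-\beta_kM_k(v)-\beta_kR(v).
\]
Lemma~\ref{lem:perturb} and \eqref{eq:basic} give the bound with the first entry of the minimum.

For the second entry, choose a fixed point $q$ nearest to $v$, as a function of $v$, and let $q'$ be its image under the same steps. Non-expansiveness gives $\norm{v'-v}\le2\cE(v)+\norm{q'-q}$. Now apply the first bound to $q$, for which $R(q)=0$ and $\cE(q)=0$.
\end{proof}

\section{The Lower-Bound Instances}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
\emph{Step 1: construction.} The states are those of a cycle $\mathbb Z_\nu$ and of a corridor $z_1,\dots,z_w$. The action set is $\mathbb Z_\nu$. Put $u(i)=\frac w{16}\cos(2\pi i/\nu)$.
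\begin{itemize}
\item At a cycle state $i$, action $0$ moves to $i+1$ with reward $\frac12+u(i)-u(i+1)$. This reward lies in $[0,1]$, because $|u(i)-u(i+1)|\le\pi w/(8\nu)<1/2$.
\item Every other action at $i$ has reward $0$ and leads to $i$ or to $z_1$, each with probability $1/2$.
\item In the corridor all rewards are $0$. For $j<w$, every action moves $z_j$ to $z_{j+1}$. At $z_w$, action $i$ moves to the cycle state $i$.
\end{itemize}
Taking action $0$ for $N$ steps from $i$ earns
\[
\varphi_N(i)=\frac N2+u(i)-u(i+N).
\]
This quantity is nonnegative, non-decreasing in $N$, and within $w/8$ of $N/2$.

\emph{Step 2: parameters.} Reaching the cycle from $z_1$ takes $w$ steps. Any target can be reached in expected time at most $w+2$ by always leaving the cycle and choosing a suitable action at $z_w$. So the MDP is communicating, and $w\le D\le w+2$.

A policy that takes action $0$ on the whole cycle has average reward $1/2$ from every state. Under any other stationary deterministic policy, every state leads to $z_1$. A return to $z_1$ consists of $w$ corridor steps, some number $j<\nu$ of steps along the cycle, and an exit phase of mean length $2$. The loss of such a policy is at least
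\[
\frac12-\frac{j/2+w/8}{w+j+2}\ge\frac{3w/8}{2\nu+1}\ge\frac w{8\nu}.
\]
Thus $J^\star=1/2$ and $\gap\ge w/(8\nu)$. Optimal policies move deterministically, so $\nu-1\le\mathcal T\le\nu+w-1$. It follows that
\[
\nu\le K\le\max\{2\nu,\ (3w+7)(1+8\nu/w)\}\le90\nu .
\]

\emph{Step 3: the state values are deterministic.} Let $g_N(s,a)$ be the largest total reward along a path of $N$ possible transitions that starts with $(s,a)$, and let $g_N(s)=\max_ag_N(s,a)$. We claim that, for every cycle state $i$,
\begin{equation}\label{eq:paths}
g_N(i)=\varphi_N(i),\qquad g_N(z_1)\le\varphi_N(i)-\frac w4\,\mathbb I\{N\ge w\}.
\end{equation}
Both statements hold for $N=0$, and we argue by induction. From $i$, starting with action $0$ yields at best $\varphi_N(i)$, and this value is attained. Starting with another action yields at most $\max\{g_{N-1}(i),g_{N-1}(z_1)\}\le\varphi_{N-1}(i)\le\varphi_N(i)$. From $z_1$, the reward is zero if $N<w$. If $N\ge w$, it is at most $(N-w)/2+w/8\le\varphi_N(i)-w/4$. This proves \eqref{eq:paths}.

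Changing $f$ shifts $Q_k$ by a constant vector, so we may take $f=0$. Let $Z_k$ be a sum of independent auxiliary Bernoulli variables with parameters $\alpha_1,\dots,\alpha_k$. For every possible transition, $r(s,a,s')+g_N(s')\le g_{N+1}(s,a)$. Also $V_Q(i+1)\ge Q(i+1,0)$. Induction in \eqref{eq:rvi} therefore gives, on every sample path,
\[
Q_k(s,a)\le\bE[g_{Z_k}(s,a)],\qquad Q_k(i,0)\ge\bE[\varphi_{Z_k}(i)] .
\]
By \eqref{eq:paths},
\begin{equation}\label{eq:values}
V_{Q_k}(i)=Q_k(i,0)=\bE[\varphi_{Z_k}(i)],\qquad V_{Q_k}(0)-V_{Q_k}(z_1)\ge\frac w4\,\bP(Z_k\ge w).
\end{equation}
The corridor updates use only deterministic transitions, corridor entries and the values of cycle states. Hence $V_{Q_k}$ and $BQ_k$ are deterministic.

\emph{Step 4: the cycle.} Let $\omega=\exp(2\pi\sqrt{-1}/\nu)$. By \eqref{eq:values},
\[
(BQ_k-Q_k)(i,0)=\bE[\varphi_{Z_k+1}(i)-\varphi_{Z_k}(i)]=\frac12+\operatorname{Re}(\omega^i\phi_k),
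\]
where
\[
\phi_k=\frac w{16}(1-\omega)\prod_{j=1}^k(1-\alpha_j+\alpha_j\omega).
\]
Over $i\in\mathbb Z_\nu$, the numbers $\operatorname{Re}(\omega^i\phi_k)$ have mean zero and mean square $|\phi_k|^2/2$. Thus $\cR_k^2\ge|\phi_k|^2/2$. We have $16/\nu^2\le|1-\omega|^2\le40/\nu^2\le1/2$, and so
\[
|1-\alpha_j+\alpha_j\omega|^2=1-\alpha_j(1-\alpha_j)|1-\omega|^2\ge\exp(-80\alpha_j/\nu^2).
\]
This proves \eqref{eq:cycle}.

\emph{Step 5: the noisy action.} Put $v_k=256\,w^{-2}\operatorname{Var}(Q_k(0,1))$. The residuals at $(0,0)$ and $(0,1)$ differ by $Q_k(0,1)$ plus a deterministic number. Hence $\bE[\cR_k^2]\ge w^2v_k/256$. Since the state values are deterministic, \eqref{eq:rvi} gives
\[
\operatorname{Var}(Q_k(0,1))=(1-\alpha_k)^2\operatorname{Var}(Q_{k-1}(0,1))+\frac{\alpha_k^2}4\bigl(V_{Q_{k-1}}(0)-V_{Q_{k-1}}(z_1)\bigr)^2 .
\]
If $t_k\to\infty$, then $\bP(Z_k\ge w)\to1$. By \eqref{eq:values}, the difference of values above is then at least $w/8$ for all large $k$. This proves \eqref{eq:variance}.
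\end{proof}

\end{document}
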